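# Sharp Error Bounds for Nonnegative Low Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated singular value decomposition (SVD) of a nonnegative matrix may have negative entries. In this paper, we determine how much accuracy must be given up to avoid them. Let $r\ge2$ be fixed, and suppose that the rank-$r$ truncated SVD has relative error at most $\epsilon$. We show that the worst-case relative error of the best nonnegative matrix of the same rank, over all matrix sizes, has order exactly $\epsilon^{\min\{1/2,\,4/(r+2)\}}$. We also determine the order for each matrix size, and for each fixed larger rank of the approximation. Additional rank improves the order only when $r\le5$, and one additional rank then gives the whole improvement. The upper bounds require no assumption on singular values, coherence or intersection angles. When the $r$-th singular value is not too small, we further prove that tangent space based alternating projections converge to a matrix attaining the optimal worst-case order, and we find their exact worst-case rate uniformly in the matrix size.

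## 1 Introduction

Images, word counts and discretized probability densities are stored as nonnegative matrices, and their compressed versions are often required to be nonnegative too. Nonnegative matrix factorization (NMF) achieves this by constraining two factors. Song and Ng [1] proposed to constrain only the product. Their nonnegative low rank matrix (NLRM) approximation of $A\in\mathbb R_+^{m\times n}$ is defined by

$$\min_{\operatorname{rank}(X)=r,\ X\ge0}\|A-X\|_F. \tag{1}$$

They treated (1) by alternating projections (AP). Song, Ng and Jiang [2] developed the cheaper tangent space based alternating projection (TAP) method. Both methods start from the truncated SVD and gradually remove its negative entries. The convergence theorem in [2], which builds on [3], compares the limit with the solution of (1) when $A$ is near a nontangential intersection point. It does not say how good that solution is. This suggests the following question.

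*If the truncated SVD approximates a nonnegative matrix well, how well can a nonnegative matrix of the same rank approximate it?*

For $r=1$, nothing is lost, by the Perron–Frobenius theorem. For $r=2$, the problem is equivalent to NMF [4] and is already NP-hard [5].

The closest earlier work is that of Budzinskiy [6]. For super-regular sets near a transversal intersection point, he bounded the total displacement of alternating projections by a multiple of the initial infeasibility. The factor and the neighborhood depend on the point, and the growth of the error in NLRM approximation was examined numerically. Error bounds are also known for related sets. Bi and Pan [7] obtained linear bounds for rank constraints on balls, density matrices and correlation matrices. Chen, Sun and Zhang [8] treated rank-constrained affine sets, with a Hölder exponent that is exponentially small in the dimensions. Chen, He and Zhang [9] proved tight square-root bounds for the sign-constrained Stiefel manifold. In applications, negative entries are removed by adding a constant [10] or an optimized low rank correction [11]. To our knowledge, no bound for (1) in terms of the SVD error was known that tends to zero independently of $m$ and $n$.

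### 1.1 The Contribution

We answer the question up to factors depending only on the ranks. Let $\|A\|_F=1$, and let the rank-$r$ SVD error be at most $\epsilon$. The table gives the exact worst-case orders over all matrix sizes, as $\epsilon\to0$ and $k\to\infty$.

| | Best nonnegative error, rank $r$ | Best nonnegative error, any fixed rank $R>r$ | Distance of the $k$-th TAP iterate from its limit |
|---|---|---|---|
| $r=2$ | $\epsilon^{1/2}$ | $\epsilon\sqrt{\log(1/\epsilon)}$ | $k^{-1/2}$ |
| $3\le r\le5$ | $\epsilon^{1/2}$ | $\epsilon^{4/(r+2)}$ | $k^{-1/2}$ |
| $r\ge6$ | $\epsilon^{4/(r+2)}$ | $\epsilon^{4/(r+2)}$ | $k^{-2/(r-2)}$ |

The constants in the upper bounds are polynomial in $r$. The last column assumes a lower bound on $\sigma_r(A)$, but no nontangentiality.

Two obstructions compete. Rows and columns of small norm produce the exponent $1/2$. The curvature of a convex body in $\mathbb R^{r-1}$ produces the exponent $4/(r+2)$. They balance at $r=6$. Our main task is to show that nothing worse can occur. For this purpose we prove a weighted inequality for points and halfspaces, and we use it to construct a correction in the tangent space.

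Section 2 fixes the notation and recalls the algorithms. Section 3 establishes the error bounds, and Section 4 applies them to TAP. Section 5 gives examples that prove the lower bounds, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Nonnegative Low Rank Matrix Approximation

Throughout, $2\le r<N:=\min\{m,n\}$. As in [2], $\mathcal M_r$ is the manifold of $m\times n$ matrices of rank $r$, and $\mathcal M_{rn}$ is the set of its nonnegative members. We also use the closed set

$$\mathcal N_r=\{X\in\mathbb R^{m\times n}:\ \operatorname{rank}(X)\le r,\ X\ge0\}.$$

A rank smaller than $r$ can be raised by one by slightly increasing a suitable entry. Hence $\mathcal M_{rn}$ is dense in $\mathcal N_r$, and the infimum in (1) is the Frobenius distance $\operatorname{dist}(A,\mathcal N_r)$.

Inequalities, absolute values and the negative part $X^-=\max\{-X,0\}$ are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm and $X_i\in\mathbb R^n$ for the $i$-th row of $X$. The diagonal matrix $D_I$ keeps the rows indexed by $I$ and sets the others to zero. The letter $C$ denotes absolute constants, while $c_r$, $C_r$ and $c_{r,R}$ denote positive constants depending only on their subscripts. Their values may change between occurrences.

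Set

$$\rho=\max\{r,6\},\qquad \theta=\frac4{\rho+2},\qquad \kappa=\frac{\rho-6}{4\rho-8}.$$

For $0<t\le1$, define

$$\varphi(t)=\min\{t^\theta,\ N^\kappa t^{1/2}\},\qquad
\psi(t)=\begin{cases}t\sqrt{1+\log(1/t)},&r=2,\\ t^{4/(r+2)},&r\ge3,\end{cases}$$

and let $\varphi(0)=\psi(0)=0$. The functions $\varphi$, $\psi$ and $\varphi(t)/t^\theta$ are nondecreasing, while $\varphi(t)/t$ and $\psi(t)/t$ are nonincreasing. Also $\varphi(t)\ge\sqrt t$ and $\psi(t)\ge t$.

### 2.1 Projections and Tangent Spaces

Let $\pi_1(X)$ be a rank-$r$ truncated SVD of $X$, and let $\pi_2(X)=X+X^-$. If $X\in\mathcal M_r$ has thin SVD $U\Sigma V^T$, its tangent space $T(X)$ consists of all matrices $UW^T+ZV^T$. We denote the orthogonal projection onto it by $P_{T(X)}$.

**Algorithm 1** (TAP [2]).

1. Set $X_1=\pi_1(A)$.
2. For $k=1,2,\dots$, set $X_{k+1}=\pi_1\big(P_{T(X_k)}(\pi_2(X_k))\big)$.

The AP method omits $P_{T(X_k)}$. Since $X\in T(X)$, we have $P_{T(X)}(\pi_2(X))=X+P_{T(X)}(X^-)$.

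## 3 The Error Analysis

For $0<\epsilon\le1$ and $R\ge r$, let

$$\mathcal A(\epsilon)=\{A\in\mathbb R_+^{m\times n}:\ \|A\|_F=1,\ \|A-\pi_1(A)\|_F\le\epsilon\},$$

$$E_{r,R}(\epsilon;m,n)=\sup_{A\in\mathcal A(\epsilon)}\operatorname{dist}(A,\mathcal N_R).$$

Our main result is the following.

**Theorem 3.1.** *Let $r\ge2$ and $0<\epsilon\le1$.*

1. *For all $m,n>r$,*
$$c_r\,\varphi(\epsilon)\le E_{r,r}(\epsilon;m,n)\le Cr^{5/2}\varphi(\epsilon).$$
*In particular, the supremum over $m,n$ has order $\epsilon^{\min\{1/2,\,4/(r+2)\}}$.*
2. *For every $R>r$,*
$$c_{r,R}\,\psi(\epsilon)\le\sup_{m,n}E_{r,R}(\epsilon;m,n)\le Cr^{3/2}\psi(\epsilon).$$

The upper bounds come from a statement about arbitrary low rank matrices.

**Theorem 3.2.** *There is an absolute constant $C_0\ge1$ such that the following holds with $K=C_0r^{5/2}$. Let $\operatorname{rank}(X)\le r$, $\|X\|_F\le1$ and $\eta=\|X^-\|_F$. Then*

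1. $\operatorname{dist}(X,\mathcal N_r)\le K\varphi(\eta)$;
2. $\eta^2\le K\varphi(\eta)\,\|P_{T(X)}(X^-)\|_F$, *provided that* $\operatorname{rank}(X)=r$;
3. $\operatorname{dist}(X,\mathcal N_{r+1})\le Cr^{3/2}\psi(\eta)$.

We state four lemmas before proving these theorems. Call a finite array $(s_{ij})_{i\in I,j\in J}$ a *violation matrix of order $r$* if

$$s_{ij}=\max\{\langle x_i,w_j\rangle-h_j,\,0\},\qquad x_i,w_j\in\mathbb R^{r-1},\quad \|x_i\|\le1,\quad\|w_j\|=1,\quad h_j\ge-1.$$

Thus $s_{ij}\in[0,2]$ is the distance from a point to a halfspace. A violation matrix of order $r$ is also one of every larger order.

The first lemma says that violations along a matching force violations among all pairs. Its proof uses the device of Dudley [12] and Bronshtein and Ivanov [13], who move points along outer normals and work at a square-root scale. Here all scales must be treated simultaneously.

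**Lemma 3.3.** *Let $(s_{ij})$ be a violation matrix of order $r$. If $\gamma_{ij}\ge0$, $\sum_j\gamma_{ij}\le\mu_i$ and $\sum_i\gamma_{ij}\le\nu_j$, then*

$$\sum_{i,j}\gamma_{ij}s_{ij}^{(r+2)/4}\le5^r\Big(\sum_{i,j}\mu_i\nu_js_{ij}^2\Big)^{1/2}.$$

Consequently, the violations can be dominated by small row and column terms.

**Lemma 3.4.** *Let $(s_{ij})$ be a violation matrix of order $r$ with $\min\{|I|,|J|\}\le N$. Let $\mu_i,\nu_j>0$ satisfy $\sum_i\mu_i\le1$ and $\sum_{i,j}\mu_i\nu_js_{ij}^2\le\eta^2$, where $0<\eta\le1$.*

*(i) There are $a_i,b_j\ge0$ with $s_{ij}\le a_i+b_j$ such that both $\sum_i\mu_ia_i^2$ and $\sum_j\nu_jb_j^2$ are at most $5^8\varphi(\eta)^2$.*

*(ii) If also $\sum_j\nu_j\le1$, there are $a_i,b_j\ge0$ with $s_{ij}\le a_ib_j$ and $\sum_i\mu_ia_i^2=\sum_j\nu_jb_j^2\le C\psi(\eta)$.*

Next we convert the rows of a low rank matrix into points and its columns into halfspaces.

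**Lemma 3.5.** *Let $\operatorname{rank}(X)\le r$, $\|X\|_F=1$ and $\eta=\|X^-\|_F>0$. There is $g\in\mathbb R^n$ such that $p=Xg$ and $I_0=\{i:p_i>\|X_i\|/2\}$ have the following properties.*

*(i) $\|p\|\le\sqrt r$, $\ \|p^-\|\le2\sqrt r\,\eta$, and $\|X-D_{I_0}X\|_F\le4\sqrt r\,\eta$.*

*(ii) For every nonempty $I\subseteq I_0$, there are $f,t\in\mathbb R^n_+$ and a violation matrix of order $r$ such that*

$$X_{ij}^-=p_i(f_j+t_js_{ij})\qquad(i\in I,\ 1\le j\le n), \tag{2}$$

*with $\|t\|\le4r$ and $t_j\le2r\max_{i\in I}|X_{ij}|/p_i$.*

To keep the rank unchanged, we need a vector in the row space that nearly dominates the normalized rows. We obtain it by repeatedly removing bases of maximal volume. The maximal volume principle is classical [14], and a similar peeling idea is used for coresets in [15].

**Lemma 3.6.** *In the setting of Lemma 3.5, there are $I\subseteq I_0$, a vector $q$ in the row space of $X$, and $d\in\mathbb R^n_+$ such that*

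$$|X_{ij}|\le p_i(q_j+d_j)\qquad(i\in I,\ 1\le j\le n), \tag{3}$$

$$\|q\|\le2r,\qquad0\le\langle q,g\rangle\le r,\qquad\|d\|\le2\sqrt{r\eta},\qquad\|X-D_IX\|_F\le6\sqrt{r\eta}.$$

*Proof of Theorem 3.2.* The case $\eta=0$ is trivial. By scaling and the monotonicity of $\varphi(t)/t$ and $\psi(t)/t$, we may assume that $\|X\|_F=1$.

For parts 1 and 2, we may also assume that $r\varphi(\eta)\le c_0$, where $c_0>0$ is a sufficiently small absolute constant. Otherwise they follow, for large $C_0$, from $0\in\mathcal N_r$ and from $\eta^2=\langle X^-,-X\rangle\le\|P_{T(X)}(X^-)\|_F$.

Take $I,q,d$ from Lemma 3.6. For small $c_0$ we have $6\sqrt{r\eta}\le1/2$. Hence $I$ is nonempty and $\|D_Ip\|\ge\|D_IX\|_F/2\ge1/4$. Apply Lemma 3.5(ii) to $I$. Equation (2) gives

$$\|D_Ip\|\,\|f\|\le\eta,\qquad\sum_{i\in I}\sum_jp_i^2t_j^2s_{ij}^2\le\eta^2. \tag{4}$$

In particular, $\|f\|\le4\eta$. Apply Lemma 3.4(i) to the columns with $t_j>0$, using $\mu_i=p_i^2/r$ and $\nu_j=rt_j^2$. Put $b_j=0$ on the other columns. Define

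$$u_i=\begin{cases}p_i\min\{1,2ra_i\},&i\in I,\\0,&i\notin I,\end{cases}\qquad\qquad v_j=d_j+f_j+t_jb_j.$$

These vectors are nonnegative, and

$$\|u\|\le\min\{\sqrt r,\ Cr^{3/2}\varphi(\eta)\},\qquad\|v\|\le C\sqrt r\,\varphi(\eta). \tag{5}$$

For $i\in I$ and every $j$, we claim that

$$X_{ij}^-\le u_i(q_j+d_j)+p_i(f_j+t_jb_j)\le u_iq_j+p_iv_j. \tag{6}$$

If $u_i=p_i$, the first inequality follows from (3). Otherwise $u_i=2rp_ia_i$. Lemma 3.5(ii) and (3) give $t_j\le2r(q_j+d_j)$, so the first inequality follows from (2) and $s_{ij}\le a_i+b_j$. The second inequality holds because $u_i\le p_i$.

Now set

$$Y=(D_IX+uq^T)(\mathrm{Id}+gv^T)=D_IX+uq^T+D_Ip\,v^T+\langle q,g\rangle uv^T.$$

The rows of the first factor lie in the row space of $X$, so $\operatorname{rank}(Y)\le r$. The rows of $Y$ outside $I$ vanish, and the others are nonnegative by (6). By (5) and Lemma 3.6,

$$\|Y-X\|_F\le6\sqrt{r\eta}+2r\|u\|+(1+r)\sqrt r\,\|v\|\le Cr^{5/2}\varphi(\eta).$$

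This proves part 1.

For part 2, set

$$Z=(D_I-\mathrm{Id})X+uq^T+pv^T.$$

The first two terms have their rows in the row space of $X$, and $p$ lies in its column space. Thus $Z\in T(X)$, and $\|Z\|_F\le Cr^{5/2}\varphi(\eta)$ as above. The rows of $X+Z$ indexed by $I$ are nonnegative by (6), and each other row equals $p_iv$. Therefore, for small $c_0$,

$$\|(X+Z)^-\|_F\le\|p^-\|\,\|v\|\le Cr\varphi(\eta)\,\eta\le\eta/2.$$

It follows that

$$\|P_{T(X)}(X^-)\|_F\,\|Z\|_F\ge\langle X^-,Z\rangle=\eta^2+\langle X^-,X+Z\rangle\ge\eta^2/2,$$

which proves part 2.

For part 3, no smallness of $\eta$ is assumed. If $I_0$ is empty, then $1\le4\sqrt r\,\eta$, and the zero matrix suffices. Otherwise apply Lemma 3.5(ii) with $I=I_0$, so that (4) holds again. Apply Lemma 3.4(ii) to the columns with $t_j>0$, using $\mu_i=p_i^2/r$ and $\nu_j=t_j^2/(16r^2)$. Let $u_i=p_ia_i$ and $v_j=t_jb_j$, extended by zero. By (2), the matrix

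$$Y=D_IX(\mathrm{Id}+gf^T)+uv^T=D_IX+D_Ip\,f^T+uv^T$$

belongs to $\mathcal N_{r+1}$. Moreover, $\|Y-X\|_F\le4\sqrt r\,\eta+\eta+Cr^{3/2}\psi(\eta)$, which proves part 3. ∎

*Proof of the upper bounds in Theorem 3.1.* Let $A\in\mathcal A(\epsilon)$ and $X=\pi_1(A)$. Then $\|X\|_F\le1$. Since $A\ge0$, we have $\|X^-\|_F\le\|A-X\|_F\le\epsilon$. Parts 1 and 3 of Theorem 3.2 and the triangle inequality give the bounds. ∎

The lower bounds are proved in Section 5.

## 4 The Convergence Analysis

Part 2 of Theorem 3.2 bounds the tangent step of Algorithm 1 from below. We combine it with the standard finite length argument for Łojasiewicz inequalities; see [16], [17] for the use of that argument with alternating projections.

**Theorem 4.1.** *Let $A\in\mathcal A(\epsilon)$ satisfy*

$$\sigma_r(A)\ge32rK\varphi(\epsilon). \tag{7}$$

*Then the TAP iterates have rank $r$ and converge to a matrix $X_\infty\in\mathcal M_{rn}$. They satisfy*

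1. $\|X_\infty-A\|_F\le17rK\varphi(\epsilon)$;
2. $\|X_k^-\|_F\le(4K^2/k)^{(\rho+2)/(2\rho-4)}$;
3. $\|X_k-X_\infty\|_F\le16rK\,(4K^2/k)^{2/(\rho-2)}$.

*Conversely, for every $k\ge1$, there are $\epsilon$ and a symmetric matrix $A\in\mathcal A(\epsilon)$ of suitable size, satisfying (7), for which*

$$\|X_k^-\|_F\ge c_rk^{-(\rho+2)/(2\rho-4)},\qquad\operatorname{dist}(X_k,\mathcal N_r)\ge c_rk^{-2/(\rho-2)}. \tag{8}$$

*All these statements also hold for AP.*

The matrix in (8) depends on $k$. The theorem thus identifies the best rate that is uniform over inputs, and it does not exclude linear convergence for an individual input. We first estimate a single step.

**Lemma 4.2.** *Let $X\in\mathcal M_r$, $\eta=\|X^-\|_F>0$, $\sigma_r(X)\ge4\eta$ and $G=P_{T(X)}(X^-)$. If $X'$ is obtained from $X$ by one TAP or AP step, then*

$$\|X'\|_F\le\|X\|_F,\qquad\|(X')^-\|_F\le\eta-\frac{\|G\|_F^2}{4\eta},\qquad\|X'-X\|_F\le4\|G\|_F.$$

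*Proof of Theorem 4.1.* Write $\sigma=\sigma_r(A)=\sigma_r(X_1)$, $\eta_k=\|X_k^-\|_F$ and $G_k=P_{T(X_k)}(X_k^-)$. Once $\eta_k=0$, the sequence is constant, so we only consider steps with $\eta_k>0$. We prove by induction that

$$\sigma_r(X_k)\ge\sigma/2,\qquad\|X_k\|_F\le1,\qquad\eta_k\le\epsilon. \tag{9}$$

This holds for $k=1$. Suppose that it holds up to $k$. By (7), Lemma 4.2 applies to each step $l\le k$. Together with Theorem 3.2, it gives

$$\|X_{l+1}-X_l\|_F\le\frac{16\eta_l(\eta_l-\eta_{l+1})}{\|G_l\|_F}\le16K\frac{\varphi(\eta_l)}{\eta_l}(\eta_l-\eta_{l+1})\le16K\int_{\eta_{l+1}}^{\eta_l}\frac{\varphi(t)}t\,dt. \tag{10}$$

Since $\varphi(t)/t^\theta$ is nondecreasing and $1/\theta\le r$, we have $\int_0^\eta\varphi(t)\,dt/t\le r\varphi(\eta)$. Summing (10) yields

$$\|X_{k+1}-X_1\|_F\le16rK\varphi(\epsilon)\le\sigma/2.$$

Weyl's inequality and Lemma 4.2 now give (9) for $k+1$.

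Hence (10) holds at every step. The sequence has finite length, its limit has rank $r$, and

$$\|X_k-X_\infty\|_F\le16rK\varphi(\eta_k). \tag{11}$$

Taking $k=1$ proves part 1.

Next let $\beta=2-2\theta=(2\rho-4)/(\rho+2)\ge1$. Since $\|G_k\|_F\ge\eta_k^{2-\theta}/K$, Lemma 4.2 gives

$$\eta_{k+1}\le\eta_k\Big(1-\frac{\eta_k^\beta}{4K^2}\Big).$$

If $\eta_{k+1}>0$, the inequality $(1-x)^{-\beta}\ge1+x$ shows that $\eta_{k+1}^{-\beta}\ge\eta_k^{-\beta}+1/(4K^2)$. As $\eta_1\le1$, we obtain $\eta_k\le(4K^2/k)^{1/\beta}$. This is part 2, and it shows that $X_\infty\ge0$. Part 3 follows from (11), because $\theta/\beta=2/(\rho-2)$. The converse is proved in Section 5.3. ∎

## 5 Worst-Case Examples

### 5.1 The First Example

Let $0<s\le1/2$, and let $z_1,\dots,z_L\in\mathbb R^{r-1}$ be unit vectors with $\langle z_k,z_l\rangle\le1-s$ for $k\ne l$. For $L=1$ we take $s=1/(8r)$. For $r\ge3$ and any $L$, we can take

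$$s=\frac1{8r}L^{-2/(r-2)}. \tag{12}$$

Indeed, put $Q=\lceil L^{1/(r-2)}\rceil$, choose $L$ points $y$ of the grid $(Q\sqrt r)^{-1}\{0,\dots,Q-1\}^{r-2}$, and lift them to $(y,\sqrt{1-\|y\|^2})$. Distinct lifted points satisfy $1-\langle z_k,z_l\rangle\ge1/(2rQ^2)\ge s$.

Let $S=\operatorname{diag}(1,-1,\dots,-1)\in\mathbb R^{r\times r}$. Let $F$ be the invertible $r\times r$ matrix with rows $(1,0)$ and $(1,e_i/2)$, where $e_1,\dots,e_{r-1}$ are the coordinate vectors. Let $H$ be the $L\times r$ matrix with rows $L^{-1/2}(\sqrt{1-s},z_k)$. For $0<t\le1$, define

$$X=\begin{pmatrix}F\\tH\end{pmatrix}S\begin{pmatrix}F\\tH\end{pmatrix}^T=\begin{pmatrix}P&tB\\tB^T&t^2M\end{pmatrix},\qquad\widehat A=\pi_2(X).$$

The blocks $P$ and $B$ have positive entries, $P$ is invertible and depends only on $r$, and $\|B\|_F\le C_r$. Furthermore,

$$M=B^TP^{-1}B,\qquad M_{kl}=\frac{1-s-\langle z_k,z_l\rangle}L,\qquad\operatorname{tr}M=-s.$$

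The only negative entries of $X$ are on the diagonal of $t^2M$. Therefore

$$\|\widehat A-X\|_F=\frac{t^2s}{\sqrt L},\qquad1\le\|\widehat A\|_F\le C_r,\qquad\sigma_r(\widehat A)\ge\sigma_r(P). \tag{13}$$

We claim that

$$\operatorname{dist}(\widehat A,\mathcal N_r)\ge c_r\,ts. \tag{14}$$

Let $Y\in\mathcal N_r$ be partitioned in the same way, and put $\delta=\|Y-\widehat A\|_F$. We may assume that $\delta\le\min\{t,\sigma_r(P)/2\}$, since otherwise $\delta\ge c_rts$ already. Then $Y_{11}$ is invertible and $\|Y_{11}^{-1}-P^{-1}\|_F\le C_r\delta$. The rank constraint forces $Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}$. Replacing these three factors successively by $tB^T$, $P^{-1}$ and $tB$, we obtain

$$0\le\operatorname{tr}Y_{22}\le-t^2s+C_rt\delta.$$

This proves (14).

*Proof of the lower bound in part 1 of Theorem 3.1.* We choose $L\le N-r$ and $t$ such that $t^2s/\sqrt L\le\epsilon$ and $ts\ge c_r\varphi(\epsilon)$.

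For $r\le6$, take $L=1$ and $t=\sqrt\epsilon$. For $r\ge7$, put

$$\alpha=\frac{r+2}{2r-4},\qquad L_*=\epsilon^{-1/\alpha}, \tag{15}$$

and take $L=\min\{N-r,\lfloor L_*\rfloor\}$ and $t=(\epsilon L^\alpha)^{1/2}\le1$. By (12), $s/\sqrt L\le L^{-\alpha}$, which gives the first requirement. Since $L\ge\min\{N,L_*\}/(r+1)$,

$$ts=\frac{\epsilon^{1/2}L^\kappa}{8r}\ge c_r\epsilon^{1/2}\min\{N,L_*\}^\kappa=c_r\varphi(\epsilon).$$

Normalize $\widehat A$ and pad it with zeros to size $m\times n$. Padding does not decrease the distance to $\mathcal N_r$, because passing to a submatrix preserves nonnegativity and the rank bound. By (13) and (14), we obtain a matrix with

$$A\in\mathcal A(\epsilon),\qquad\sigma_r(A)\ge c_r,\qquad\operatorname{dist}(A,\mathcal N_r)\ge c_r\varphi(\epsilon). \tag{16}$$

It is symmetric when $m=n$. ∎

For larger ranks we use the familiar inequality $|\operatorname{tr}W|\le\sqrt{\operatorname{rank}W}\,\|W\|_F$, as in rank bounds for perturbed identity matrices [18].

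*Proof of the lower bound in part 2 of Theorem 3.1 for $r\ge3$.* Define $L_*$ by (15), and take $t=1$ and $L=\max\{\lceil L_*\rceil,4(R+r)\}$. Then $s/\sqrt L\le\epsilon$ and $s\ge c_{r,R}\epsilon^{4/(r+2)}$. For $Y\in\mathcal N_R$, the matrix $Y_{22}-M$ has trace at least $s$ and rank at most $R+r$. Thus

$$\|Y-\widehat A\|_F\ge\frac s{\sqrt{R+r}}-\frac s{\sqrt L}\ge\frac s{2\sqrt{R+r}}.$$

Normalizing $\widehat A$ completes the proof. ∎

### 5.2 The Second Example

The logarithm for $r=2$ comes from rows and columns of many different magnitudes.

*Proof of the lower bound in part 2 of Theorem 3.1 for $r=2$.* Let $L$ be the least integer such that $L\ge16(R+2)$ and $16\sqrt L\,4^{-L}\le\epsilon$. Consider the rank-two matrix

$$X_{ij}=4^{i-j}-2\cdot2^{i-j},\qquad1\le i,j\le L,$$

and let $\widehat A=\pi_2(X)$. The entries of $X$ are nonnegative below the diagonal, equal to $-1$ on it, and at most $2^{1+i-j}$ in absolute value above it. Summing geometric series gives $\|X^-\|_F\le2\sqrt L$ and $\|\widehat A\|_F\le4^L$. The entry $X_{L1}$ shows that $\|\widehat A\|_F\ge4^L/8$. Hence $A=\widehat A/\|\widehat A\|_F$ belongs to $\mathcal A(\epsilon)$.

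For $Y\in\mathcal N_R$, we have $\operatorname{tr}(Y-X)\ge L$. Consequently,

$$\operatorname{dist}(A,\mathcal N_R)\ge4^{-L}\Big(\frac L{\sqrt{R+2}}-2\sqrt L\Big)\ge\frac{L\,4^{-L}}{2\sqrt{R+2}}.$$

The minimality of $L$ gives $\sqrt L\,4^{-L}\ge c_{2,R}\,\epsilon$, and $4^{-L}\le\epsilon$ gives $1+\log(1/\epsilon)\le CL$. The right-hand side is therefore at least $c_{2,R}\psi(\epsilon)$. ∎

### 5.3 Slow Convergence of the Projections

*Proof of (8).* Let $\beta=2-2\theta$ and $\epsilon=\epsilon_0k^{-1/\beta}$, where $\epsilon_0>0$ is small and depends only on $r$. Take $m=n$ so large that $\varphi(\epsilon)=\epsilon^\theta$, and take $A$ from (16). Condition (7) holds for small $\epsilon_0$. By Lemma 4.2,

$$\sum_l\|G_l\|_F^2\le4\sum_l\eta_l(\eta_l-\eta_{l+1})\le4\epsilon^2.$$

The Cauchy–Schwarz inequality gives

$$\|X_k-A\|_F\le\epsilon+4\sum_{l<k}\|G_l\|_F\le9\sqrt k\,\epsilon=9\epsilon_0^{1-\theta}\epsilon^\theta.$$

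For small $\epsilon_0$, this is at most half of the lower bound on $\operatorname{dist}(A,\mathcal N_r)$ in (16). Hence $\operatorname{dist}(X_k,\mathcal N_r)\ge c_r\epsilon^\theta$. Part 1 of Theorem 3.2 then gives $\eta_k\ge c_r\epsilon$. These are the two inequalities in (8). ∎

## 6 Conclusion

We have determined the worst-case accuracy of NLRM approximation in terms of the truncated SVD error. The exponent is $1/2$ up to rank six and $4/(r+2)$ from rank six on. The correction that proves the upper bound has a counterpart in the tangent space. Under condition (7), this shows that TAP and AP attain the optimal worst-case accuracy and have the same sharp uniform rate of convergence.

Our upper and lower constants do not match as functions of $r$, and we have not shown that condition (7) is needed. It would be interesting to settle these two points, and to find the corresponding exponents for nonnegative tensors of low Tucker or tensor train rank.

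## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 3.3

Enumerate the pairs $(i,j)$ with $s_{ij}>0$ by one index $k$, and denote their data by $x_k,w_k,h_k,\gamma_k,s_k$. Put $v_{kl}=\max\{\langle x_k,w_l\rangle-h_l,0\}$. The assumptions on $\gamma$ imply that

$$\sum_{k,l}\gamma_k\gamma_lv_{kl}^2\le\mathcal E:=\sum_{i,j}\mu_i\nu_js_{ij}^2. \tag{17}$$

Let $z_k=x_k+2w_k$ and $\omega_k=z_k/\|z_k\|$. Then $1\le\|z_k\|\le3$ and $\langle w_k,\omega_k\rangle\ge1/3$. We first prove that

$$s_k+s_l\le6(v_{kl}+v_{lk})+36\|\omega_k-\omega_l\|^2. \tag{18}$$

By definition, $\langle w_k,x_l-x_k\rangle\le v_{lk}-s_k$. Add the same inequality with $k$ and $l$ interchanged, and use $8\langle x,w\rangle\le\|x+2w\|^2$. This gives

$$s_k+s_l\le v_{kl}+v_{lk}+\langle x_k-x_l,w_k-w_l\rangle\le v_{kl}+v_{lk}+\tfrac18\|z_k-z_l\|^2. \tag{19}$$

By symmetry, assume that $\lambda=\|z_l\|-\|z_k\|\ge0$, and write $\delta=\|\omega_k-\omega_l\|$. Since $z_l-z_k=\lambda\omega_k+\|z_l\|(\omega_l-\omega_k)$,

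$$\lambda/3-3\delta\le\langle w_k,z_l-z_k\rangle=\langle w_k,x_l-x_k\rangle+2(\langle w_k,w_l\rangle-1)\le v_{lk}.$$

Thus $\|z_l-z_k\|\le\lambda+3\delta\le3v_{lk}+12\delta$. As $v_{lk}\le2$, we get $\|z_l-z_k\|^2/8\le\frac92v_{lk}+36\delta^2$. Substitution in (19) proves (18).

Let $\varsigma$ be the uniform probability measure on the unit sphere of $\mathbb R^{r-1}$. A cap of Euclidean radius $a\le2$ has measure at least $\frac12(a/2)^{r-2}$ [19, Lemma 2.3]; for $r=2$ this is immediate. Let $\Omega_k$ be the cap with center $\omega_k$ and radius $\sqrt{s_k}/12$. If $\Omega_k$ meets $\Omega_l$, then $36\|\omega_k-\omega_l\|^2\le(s_k+s_l)/2$. In this case (18) gives $s_k+s_l\le12(v_{kl}+v_{lk})$, and hence

$$s_ks_l\le72(v_{kl}^2+v_{lk}^2). \tag{20}$$

Consider the function $\Phi=\sum_k\gamma_ks_k\,\varsigma(\Omega_k)^{-1/2}\mathbf 1_{\Omega_k}$. Since $\varsigma(\Omega_k\cap\Omega_l)\le\sqrt{\varsigma(\Omega_k)\varsigma(\Omega_l)}$, inequalities (17) and (20) give $\int\Phi^2\,d\varsigma\le144\,\mathcal E$. On the other hand,

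$$\int\Phi\,d\varsigma=\sum_k\gamma_ks_k\,\varsigma(\Omega_k)^{1/2}\ge2^{-1/2}\,24^{-(r-2)/2}\sum_k\gamma_ks_k^{(r+2)/4}.$$

The lemma follows from $\int\Phi\,d\varsigma\le(\int\Phi^2\,d\varsigma)^{1/2}$ and $12\sqrt2\cdot24^{(r-2)/2}\le5^r$. ∎

### A.2 Proof of Lemma 3.4

(i) We use the usual greedy construction of a vertex cover from a matching. Give row $i$ the capacity $\mu_i$ and column $j$ the capacity $\nu_j$. Visit all pairs in nonincreasing order of $s_{ij}$. At $(i,j)$, let $\gamma_{ij}$ be the smaller of the two remaining capacities, and subtract it from both. Let $a_i$ be the value of $s$ at the step that exhausts row $i$, with $a_i=0$ if there is no such step. Define $b_j$ in the same way.

After $(i,j)$ is visited, its row or its column is exhausted. Hence $s_{ij}\le\max\{a_i,b_j\}$. The whole capacity of an exhausted row was spent on pairs with $s_{ij}\ge a_i$, and similarly for columns. Thus both $\sum_i\mu_ia_i^2$ and $\sum_j\nu_jb_j^2$ are at most $\sum\gamma_{ij}s_{ij}^2$.

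We have the three estimates

$$\sum\gamma_{ij}\le1,\qquad\sum\gamma_{ij}s_{ij}\le\sqrt N\,\eta,\qquad\sum\gamma_{ij}s_{ij}^{1/\theta}\le5^\rho\eta.$$

The second follows from the Cauchy–Schwarz inequality, because $\sum\gamma_{ij}^2/(\mu_i\nu_j)\le\min\{|I|,|J|\}$. The third is Lemma 3.3 with order $\rho$. Since $1/\theta\ge2$, Hölder's inequality between the first and third estimates gives

$$\sum\gamma_{ij}s_{ij}^2\le(5^\rho\eta)^{2\theta}\le5^8\eta^{2\theta}.$$

Since $2=4\kappa+(1-4\kappa)/\theta$ and $1-4\kappa=4/(\rho-2)$, Hölder's inequality between the second and third gives

$$\sum\gamma_{ij}s_{ij}^2\le(\sqrt N\,\eta)^{4\kappa}(5^\rho\eta)^{1-4\kappa}\le5^6N^{2\kappa}\eta.$$

Together these prove (i).

(ii) Set $a_i=0$ on zero rows and $b_j=0$ on zero columns, and discard them. For the remaining indices, write $a_i=e^{\xi_i}$ and $b_j=e^{\zeta_j}$, and minimize

$$\tfrac12\sum_i\mu_ie^{2\xi_i}+\tfrac12\sum_j\nu_je^{2\zeta_j}\quad\text{subject to}\quad\xi_i+\zeta_j\ge\log s_{ij}\ \text{ whenever }s_{ij}>0.$$

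On a sublevel set the variables are bounded above, and the constraints then bound them below. So a minimizer exists. The constraints are affine, and the Karush–Kuhn–Tucker conditions give multipliers $\lambda_{ij}\ge0$, supported where $a_ib_j=s_{ij}$, such that

$$\sum_j\lambda_{ij}=\mu_ia_i^2,\qquad\sum_i\lambda_{ij}=\nu_jb_j^2.$$

With $\gamma_{ij}=\lambda_{ij}/(a_ib_j)$, we obtain

$$\sum_i\mu_ia_i^2=\sum_j\nu_jb_j^2=\sum_{i,j}\gamma_{ij}s_{ij},\qquad\sum_j\gamma_{ij}\frac{b_j}{a_i}=\mu_i,\qquad\sum_i\gamma_{ij}\frac{a_i}{b_j}=\nu_j.$$

For $\ell\in\mathbb Z$, let $\gamma^{(\ell)}$ be the restriction of $\gamma$ to the pairs with $2^\ell\le b_j/a_i<2^{\ell+1}$. Denote its row sums, column sums and total mass by $\mu_i^{(\ell)}$, $\nu_j^{(\ell)}$ and $T_\ell$. Then

$$\sum_\ell2^\ell\mu_i^{(\ell)}\le\mu_i,\qquad\sum_\ell2^{-\ell-1}\nu_j^{(\ell)}\le\nu_j.$$

Consequently $T_\ell\le2^{1-|\ell|}$, and the numbers $\eta_\ell=(\sum_{i,j}\mu_i^{(\ell)}\nu_j^{(\ell)}s_{ij}^2)^{1/2}$ satisfy $\sum_\ell\eta_\ell^2\le2\eta^2$.

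Put $V_\ell=\sum\gamma_{ij}^{(\ell)}s_{ij}$. It remains to show that $\sum_\ell V_\ell\le C\psi(\eta)$. If $r\ge3$, Lemma 3.3 and Hölder's inequality give

$$V_\ell\le(5^r\eta_\ell)^{4/(r+2)}\,T_\ell^{(r-2)/(r+2)}\le C\eta^{4/(r+2)}\,2^{-|\ell|/5},$$

and we sum over $\ell$. If $r=2$, then $V_\ell\le25\eta_\ell$ by Lemma 3.3, and $V_\ell\le2T_\ell$. Use the first bound for $|\ell|\le\ell_0:=\lceil\log_2(1/\eta)\rceil$ and the second for the other $\ell$. This yields

$$\sum_\ell V_\ell\le25\sqrt{2(2\ell_0+1)}\,\eta+8\cdot2^{-\ell_0}\le C\psi(\eta).\qquad∎$$

### A.3 Proof of Lemma 3.5

(i) Let the columns of $V$ be an orthonormal basis of the row space of $X$, and let $g_j$ be the norm of the $j$-th row of $V$. Then $\|g\|\le\sqrt r$, so $\|p\|\le\sqrt r$. Every $x$ in the row space satisfies $|x_j|\le g_j\|x\|$. Multiplying by $|x_j|$ and summing gives $\langle|x|,g\rangle\ge\|x\|$. Hence

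$$p_i=\langle|X_i|,g\rangle-2\langle X_i^-,g\rangle\ge\|X_i\|-2\sqrt r\,\|X_i^-\|.$$

It follows that $p_i^-\le2\sqrt r\,\|X_i^-\|$ for all $i$, and that $\|X_i\|\le4\sqrt r\,\|X_i^-\|$ for $i\notin I_0$. Squaring and summing proves (i).

(ii) For $i\in I_0$, put $y_i=X_i/p_i$. Then

$$\|y_i\|\le2,\qquad\langle y_i,g\rangle=1. \tag{21}$$

Every finite family of nonzero vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. By Cramer's rule, a basis of maximal volume has this property.

Choose such a basis $y_{k_0},\dots,y_{k_e}$ for $(y_i)_{i\in I}$, where $e\le r-1$, and write $y_i=\sum_{l=0}^e\lambda_{il}y_{k_l}$. By (21), $\sum_l\lambda_{il}=1$. Define the following vectors, padded by zeros to length $r-1$:

$$x_i=r^{-1/2}(\lambda_{il})_{l=1}^e,\qquad\beta_j=r^{1/2}(y_{k_0j}-y_{k_lj})_{l=1}^e.$$

Then $\|x_i\|\le1$ and $y_{ij}=y_{k_0j}-\langle x_i,\beta_j\rangle$. The numbers $t_j=\|\beta_j\|$ satisfy $t_j\le2r\max_{i\in I}|y_{ij}|$, and (21) gives $\|t\|\le4r$.

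Let $f_j=\min_{i\in I}y_{ij}^-$. Then $y_{ij}^-=f_j+(y_{ij}+f_j)^-$, and $y_{ij}+f_j\ge0$ for at least one $i\in I$. If $t_j>0$, put $w_j=\beta_j/t_j$ and $h_j=(y_{k_0j}+f_j)/t_j$, so that

$$y_{ij}+f_j=t_j(h_j-\langle x_i,w_j\rangle).$$

Thus $h_j\ge-1$, and (2) holds. If $t_j=0$, then $y_{ij}$ does not depend on $i\in I$, and (2) holds with $h_j=1$ and any unit vector $w_j$. ∎

### A.4 Proof of Lemma 3.6

Keep the vectors $y_i$ from (21). We construct weights $\tau_i$, $i\in I_0$, by a process running over the time interval $[0,\eta]$. Initially all weights are zero. Call $i$ active while $\tau_i<p_i^2$.

Choose a maximal volume basis among the active vectors, and increase the weights of its members at unit speed. Whenever an index becomes inactive, choose a new basis. Stop at time $\eta$, or earlier if no active index remains. There are finitely many changes of basis. At the end,

$$0\le\tau_i\le p_i^2,\qquad\sum_i\tau_i\le r\eta.$$

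Let $I$ be the set of indices that are still active, and define

$$q=\frac1\eta\sum_k\tau_ky_k,\qquad d=\frac2\eta\sum_k\tau_ky_k^-.$$

If $i\in I$, then $i$ was active throughout $[0,\eta]$. At every time, $|y_i|$ was therefore bounded entrywise by the sum of $|y_k|$ over the current basis. Averaging over time gives

$$|y_i|\le\frac1\eta\sum_k\tau_k|y_k|=q+d,$$

which is (3). The vector $q$ lies in the row space, and (21) gives $\|q\|\le2r$ and $0\le\langle q,g\rangle\le r$. Since $\tau_k/p_k\le\sqrt{\tau_k}$,

$$\|d\|\le\frac2\eta\sum_k\sqrt{\tau_k}\,\|X_k^-\|\le2\sqrt{r\eta}.$$

Finally, $\|X_i\|^2\le4p_i^2=4\tau_i$ for $i\in I_0\setminus I$. With Lemma 3.5(i) and $\eta\le1$, this gives

$$\|X-D_IX\|_F\le4\sqrt r\,\eta+2\sqrt{r\eta}\le6\sqrt{r\eta}.\qquad∎$$

### A.5 Proof of Lemma 4.2

None of $\pi_1$, $\pi_2$ and $P_{T(X)}$ increases the Frobenius norm, which proves the first inequality.

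In full orthonormal bases of singular vectors of $X$, write

$$X+G=\begin{pmatrix}\Sigma+G_{11}&G_{12}\\G_{21}&0\end{pmatrix}.$$

The smallest singular value of $\Sigma+G_{11}$ is at least $3\eta$. Replacing the zero block by $G_{21}(\Sigma+G_{11})^{-1}G_{12}$ gives a rank-$r$ matrix $B$ with $\|X+G-B\|_F\le\|G\|_F^2/(6\eta)$.

For TAP, $X'$ is at least as close to $X+G$ as $B$ is. For AP, it is at least as close to $\pi_2(X)$ as $B$ is. In both cases, using $\|X^--G\|_F^2=\eta^2-\|G\|_F^2$, we get

$$\|\pi_2(X)-X'\|_F\le\|X^--G\|_F+\|X+G-B\|_F\le\eta-\frac{\|G\|_F^2}{2\eta}+\frac{\|G\|_F^2}{6\eta}. \tag{22}$$

Since $\pi_2(X)\ge0$, this proves the second inequality.

Let $\Delta=X'-X$. By (22), $\|X^--\Delta\|_F\le\eta$. Hence $\|\Delta\|_F\le2\eta$ and

$$\|\Delta\|_F^2\le2\langle X^-,\Delta\rangle\le2\|G\|_F\|\Delta\|_F+2\eta\|\Delta_{22}\|_F.$$

The smallest singular value of $\Sigma+\Delta_{11}$ is at least $2\eta$, and $\operatorname{rank}(X')\le r$. Therefore $\Delta_{22}=\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12}$, and $\|\Delta_{22}\|_F\le\|\Delta\|_F^2/(4\eta)$. Substitution gives $\|\Delta\|_F\le4\|G\|_F$. ∎
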